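\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{A Two-Tier Reduction of Electricity Storage Sharing\\ for Single Peaked Time-of-Use Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Firms that share storage under a single peaked Time-of-Use (ToU) tariff play a capacity game introduced by Wang, Yu and Wu. Their main theorem asserts that a Nash equilibrium exists if an alignment condition holds for each ramp-down period. It is false as stated: two aligned firms facing a three-tier tariff can have no pure equilibrium. We give a short proof of a corrected theorem, for lossless storage and integrable demands that are independent across periods, with atomless totals of full support. Summing demand over a random window of periods turns the game into a two-tier game. If each firm's conditional mean demand in the window is nondecreasing in the total, a pure equilibrium exists, is unique, and minimizes the social cost. The proof uses no value functions and no derivatives. The original conditions, extended to all positive demand levels, give an equilibrium when there is one ramp-down period, and for any number of them once fixed forward contracts are added.
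\end{abstract}

\section{Introduction}
A battery charged at the off peak rate saves money later in the day, and it saves more if neighboring firms can trade the stored energy. Each firm then chooses its capacity knowing that this choice moves the local prices. For two-tier Time-of-Use (ToU) pricing, Kalathil \emph{et al.} showed that an alignment condition on the demands gives this game a unique and socially optimal Nash equilibrium (N.E.) \cite{KWPV}. There and here, N.E. means an equilibrium in pure strategies.

Wang, Yu and Wu extended the mechanism to single peaked tariffs \cite{WYW}. Their main result, \cite[Theorem 6.1]{WYW}, states that one alignment condition per ramp-down period ensures an N.E. It comes with claims of uniqueness, social optimality and coalitional stability.

We do not prove that theorem as printed, because it is false. The equilibrium capacity is a weighted mean of conditional expectations, and \cite[Appendix D]{WYW} differentiates this mean as if the weights were constant. The omitted term can destroy the equilibrium. We instead impose alignment on the weighted mean itself, and prove all four conclusions for every single peaked tariff.

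The proof rests on one observation. There is a random interval of periods, not depending on the capacities, such that the firms' expected costs are those of a two-tier market whose peak is that interval.

\subsection{Related Work}
Wu and Yu studied reservation policies for three tiers \cite{WY}, and Wang \emph{et al.} treated general tariffs by dynamic programming \cite{WWYW}. Reserving energy resembles protecting airline seats for higher fares. Brumelle and McGill characterized protection levels by the probabilities of nested events \cite{BM}, and Robinson allowed nonmonotone fares \cite{Rob}. Our window is built from such events. With one ramp-down period, Lemma \ref{lem:window}(b) is the condition of \cite{BM}.

Certifying a storage policy by prices is a standard Lagrangian method; see Cruise \emph{et al.} \cite{CFGZ}. Owen \cite{Owen} and Chen and Zhang \cite{CZ} derived coalitional stability from dual prices. Allaz and Vila showed that forward positions reduce market power \cite{AV}, which suggested Corollary \ref{cor:forward}(b).

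The closest works are \cite{WYW} and \cite{KWPV}. After our reduction, Theorem \ref{thm:main} is essentially the two-tier result \cite[Theorems 8, 11, 14]{KWPV}, which we reprove without calculus. We borrow two devices from these works: summing the equilibrium conditions over firms, and noting that nondecreasing functions which add up to the identity are 1-Lipschitz. Our proofs assume no earlier result. We know of no previous account of the reduction or of the counterexamples.

\subsection{Our Contributions}
Under the assumptions of Section \ref{sec:model}, we obtain the following.
\begin{itemize}
\item \emph{Reduction to two tiers:} Each sharing price is an affine function of one conditional probability. A telescoping sum then gives the firms' best responses, their costs, social optimality and coalitional stability. It replaces the inductive optimality argument, the cost derivatives, the iterated integrals and the auxiliary coalition game of \cite{WYW}.
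\item \emph{Counterexamples:} The existence claims of \cite{WYW} fail for both basic three-tier schemes.
\item \emph{Corrected theorem:} Alignment of the window demands gives a unique N.E. The original conditions, extended to all positive demand levels, give an N.E. if there is one ramp-down period or if fixed forward contracts are added.
\end{itemize}

Section \ref{sec:model} fixes the model and Section \ref{sec:control} constructs the window. Section \ref{sec:games} states the reduction. Section \ref{sec:three} presents the counterexamples, and Section \ref{sec:general} the corrected theorem. Section \ref{sec:end} concludes. Complete proofs follow in the Appendix.

\section{The Storage Sharing Model}\label{sec:model}
Finitely many firms buy electricity through an aggregator. A day has an off peak period with rate $\pi_\ell$, then $p\ge0$ ramp-up periods, then $q\ge1$ ramp-down periods, the first of which is the peak. With $N=p+q$, the rates satisfy
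\[
\pi_\ell<\pi_1<\dots<\pi_{p+1}>\dots>\pi_N>\pi_{N+1}:=\pi_\ell .
\]
Put $a_k=\pi_k-\pi_\ell$ and $a=a_{p+1}$. Capacity costs $\pi_s$ per unit per day. Firm $i$ owns capacity $C_i$ and has demand $X_k^i\ge0$ in period $k$. The totals are $C=\sum_iC_i$ and $X_k=\sum_iX_k^i$. The demands of periods $1,\dots,k$ generate the $\sigma$-field $\F_k$. Throughout, we assume:
\begin{enumerate}
\item $0<\pi_s<a$.
\item The vectors $(X_k^i)_i$, $1\le k\le N$, are independent and integrable.
\item Each $X_k$ has no atoms and has support $[0,\infty)$.
\item Rates are fixed, demand is inelastic, storage is lossless, the grid does not buy energy back, and capacities are chosen simultaneously.
\end{enumerate}
This is the model of \cite{WYW}. That paper assumes positive differentiable densities for the firms and uses this property for the totals too. Assumption 3 keeps only what we need of it. We discard the null event on which some $X_k=0$.

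\section{Storage Control for the Collective}\label{sec:control}
\subsection{The $(M,C)$ Policy}
Take reservations $M_k\ge0$, with $M_k=0$ for $k>p$. The total stock starts at $u_0=C$ and follows
\begin{equation}\label{eq:policy}
u_k=\max\{u_{k-1}-X_k,\ \min(M_k,C)\}.
\end{equation}
The grid purchase $X_k+u_k-u_{k-1}$ is nonnegative. It is positive exactly when $u_{k-1}-X_k<M_k$. So if period $k$ opens with stock $u$, the next purchase occurs in period
\[
T_k(u)=\min\{j\ge k:\ u-X_k-\dots-X_j<M_j\},
\]
taken to be $N+1$ if no $j\le N$ qualifies. The reservations of \cite[Eqs. (2), (3)]{WYW} are defined by
\begin{equation}\label{eq:reserve}
a_k=\E\big[a_{T_{k+1}(M_k)}\big],\qquad k=p,\dots,1 .
\end{equation}

\subsection{The Random Window}
Draw a last period $L\in\{p+1,\dots,N\}$, independently of all demands, with
\[
\Pr(L\ge k)=a_k/a,\qquad p<k\le N .
\]
For $0\le k\le L$, let $R_k=X_{k+1}+\dots+X_L$. Walk backward from $L$ as long as this remaining demand exceeds the reservation:
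\[
W=\{1\le k\le L:\ R_j>M_j\text{ for all }k\le j<L\}.
\]
The window $W$ is an interval $\{s,\dots,L\}$ containing the peak. The event $\{k\in W\}$ involves only $L$ and the demands after period $k$, so it is independent of $\F_k$. The \emph{window demands} are
\[
Y^i=\sum\nolimits_{k\in W}X_k^i,\qquad Y=\sum\nolimits_iY^i=R_{s-1}.
\]

\begin{lemma}\label{lem:window}
(a) For any reservations, $1\le k\le N$ and $u\ge0$,
\[
T_k(u)\in W\iff k\in W\text{ and }R_{k-1}>u .
\]

(b) The system \eqref{eq:reserve} has a unique solution. It satisfies $M_1>\dots>M_p>0$ and $\Pr(k\in W)=a_k/a$ for all $k$.

(c) Given any value of $L$, the total $Y$ has no atoms and has support $[0,\infty)$.
\end{lemma}

We use these reservations from now on. Let $F$ be the distribution function of $Y$. By (c), exactly one $Q>0$ satisfies
\begin{equation}\label{eq:Q}
\pi_s=a\Pr(Y>Q).
\end{equation}

\section{Sharing Prices and Investment}\label{sec:games}
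\subsection{Aggregator-Firm Interaction Game}
In period $k$, the aggregator posts the expected rate of the collective's next purchase \cite[Eq. (20)]{WYW}:
\begin{equation}\label{eq:price}
\pi_k^a=\pi_\ell+P_k,\qquad P_k=\E\big[a_{T_k(u_{k-1})}\,\big|\,\F_k\big].
\end{equation}

\begin{lemma}\label{lem:price}
For every $C\ge0$ and $1\le k\le N$,
\begin{equation}\label{eq:key}
P_k=a\Pr(k\in W,\ Y>C\mid\F_k).
\end{equation}
Moreover, if $Y>C$, then $u_{s-1}=C$ and $u_L=0$.
\end{lemma}

Firm $i$ responds to these prices by choosing $\F_k$-measurable stock levels $v_k\in[0,C_i]$, $0\le k\le N$. In period $k\ge1$ it buys $D_k^i=X_k^i+v_k-v_{k-1}$, a negative amount being a sale. The balance $v_0-v_N$ is settled at the off peak rate. Its expected daily cost is therefore
\[
\pi_\ell\,\E\sum\nolimits_kX_k^i+\pi_sC_i+\E\sum\nolimits_kP_kD_k^i .
\]
No decision affects the first term, so we omit it from all costs.

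\subsection{Capacity Decision Game}
In the Capacity Decision Game (CDG), firm $i$ picks $C_i\ge0$ and pays the cost $\I_i$ of its best response to \eqref{eq:price}. It takes into account that the prices depend on $C$.

\begin{proposition}\label{prop:reduce}
For all capacities, the firms have best responses that add up to the policy \eqref{eq:policy} and balance the aggregator's budget. Their costs are
\begin{equation}\label{eq:cost}
\I_i=\pi_sC_i+a\,\E\big[(Y^i-C_i)\one{Y>C}\big].
\end{equation}
\end{proposition}

\noindent\textbf{Remark:} The $Y^i$ do not depend on the capacities. Hence \eqref{eq:cost} is the two-tier game of \cite{KWPV}, with rate gap $a$ and peak demands $Y^i$.

\subsection{Alignment Conditions}
For $r>0$ and $1\le j\le q$, define
\begin{align*}
g_i(r)&=\E[Y^i\mid Y=r],\\
G_j^i(r)&=\E[Y^i\mid Y=r,\ L=p+j].
\end{align*}
We take versions that are nonnegative and sum over $i$ to $r$. By Lemma \ref{lem:window}(c), this is automatic when the versions are all continuous or all nondecreasing. With $\rho_j(r)=\Pr(L=p+j\mid Y=r)$, we have, almost everywhere,
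\begin{equation}\label{eq:mix}
g_i(r)=\sum\nolimits_{j=1}^q\rho_j(r)\,G_j^i(r).
\end{equation}

If $s>1$, then $Y\le M_{s-1}\le M_1$. So for $r>M_1$ the window starts in period 1, and $G_j^i(r)$ is the mean of $X_1^i+\dots+X_{p+j}^i$ given
\begin{equation}\label{eq:event}
\sum_{k=1}^{p+j}X_k=r,\qquad \sum_{k=1}^{m}X_k<r-M_m\quad(1\le m\le p).
\end{equation}
This is the function $G_j^i$ of \cite{WYW}, whose Theorem 6.1 claims an N.E. whenever all $(G_j^i)'\ge0$. For $0<r\le M_1$ the event \eqref{eq:event} is empty, and our definition extends theirs.

\section{Counterexamples for Three-Tier ToU}\label{sec:three}
Both examples have two firms. In each period, the individual and total demands have smooth positive densities on $[0,\infty)$, and all assumptions of \cite{WYW} hold.

\subsection{Ramp-Down Scheme}
Let $p=0$, $q=2$ and $(\pi_\ell,\pi_1,\pi_2)=(13,52,28)$, the rates in the simulations of \cite{WYW}. Let $X_1,X_2$ be independent $\mathcal N(5,1)$ variables conditioned to be nonnegative. Firm 1 has demands $X_1/5$ and $4X_2/5$, and firm 2 has the rest. Since $X_1,X_2$ are exchangeable,
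\begin{equation}\label{eq:linear}
G_1^1(r)=\tfrac r5,\quad G_1^2(r)=\tfrac{4r}5,\quad G_2^1(r)=G_2^2(r)=\tfrac r2 .
\end{equation}
Every alignment condition of \cite{WYW} thus holds strictly.

\begin{theorem}\label{thm:counter}
For some $\pi_s\in(0,39)$, this CDG has no N.E.
\end{theorem}

\noindent\textbf{Remark:} This refutes \cite[Theorems 5.3 and 6.1]{WYW}. The proof specifies $\pi_s$ exactly; its value is about $14.8$. Near $Q$, the weight in \eqref{eq:mix} passes quickly from $r/5$ to $r/2$. The only candidate equilibrium then sits at a local maximum of firm 1's cost.

\subsection{Ramp-Up Scheme}
With $q=1$ there are no weights, but the range of $r$ matters.

\begin{proposition}\label{prop:range}
Let $p=q=1$ and $a_1<\pi_s<a$. There are demands with $G_1^1(r)=G_1^2(r)=r/2$ for all $r>M_1$ whose CDG has no N.E.
\end{proposition}

\noindent\textbf{Remark:} So even \cite[Theorem 5.5]{WYW} needs a hypothesis below $M_1$, where its conditional expectation is undefined.

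\section{General Single Peaked ToU}\label{sec:general}
The reduction shows that alignment should be required of the window demands.

\begin{theorem}\label{thm:main}
Under Assumptions 1--4, the following hold for all $p\ge0$ and $q\ge1$.

(a) \emph{Social welfare and coalitional stability:} Every N.E. of the CDG has total capacity $Q$. It minimizes the total expected cost over all capacities and all nonanticipating policies. No set of firms can lower its total cost by operating alone.

(b) \emph{Uniqueness:} If every $g_i$ is continuous at $Q$, the only possible N.E. is
\[
C_i^*=g_i(Q)=\E[Y^i\mid Y=Q].
\]
In particular, a firm without demand then owns no storage.

(c) \emph{Existence:} If every $g_i$ is nondecreasing on $(0,\infty)$, then $(C_i^*)_i$ is an N.E., and it is the only one.
\end{theorem}

\noindent\textbf{Remark:} If $\pi_s<a_1$, then $Q>M_1$, and \eqref{eq:MR} below, with $k=0$, shows that $Q$ solves \cite[Eq. (22)]{WYW}. By \eqref{eq:mix}, $C_i^*$ then has the form of \cite[Eq. (21)]{WYW}. However, each density in the weights given there must be restricted to the inequalities in \eqref{eq:event}. This makes no difference if $p=0$ or $q=1$.

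The period-by-period conditions still yield the following.

\begin{corollary}\label{cor:forward}
Let every $G_j^i$ be nondecreasing on $(0,\infty)$.

(a) If $q=1$, the CDG has the unique N.E. $C_i^*=G_1^i(Q)$.

(b) For any $q$, put $G_0^i(Q)=C_i^*=g_i(Q)$ and amend the mechanism as follows. Before investing, firm $i$ is committed to buy
\[
b_j^i=G_j^i(Q)-G_{j-1}^i(Q)
\]
units for delivery in period $p+j$, for $1\le j\le q$. The unit price is fixed at the value of $\E\pi_{p+j}^a$ for $C=Q$. These contracts sum to zero over the firms, and $(C_i^*)_i$ is a socially optimal N.E. of the amended game.
\end{corollary}

\section{Conclusions and Future Work}\label{sec:end}
In the model of Section \ref{sec:model}, single peaked storage sharing is two-tier sharing for the window demands. This gives a short proof of a corrected equilibrium theorem, and explains why alignment period by period is not enough. We have not treated storage losses, several peaks, or dependence between periods. It would also be useful to find broad families of demand distributions for which the $g_i$ are nondecreasing.

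\appendix

\subsection{Proof of Lemma \ref{lem:window}}
(a) Write $T=T_k(u)$. If $T\in W$, then
\[
R_T\ge M_T>u-X_k-\dots-X_T,
\]
so $R_{k-1}>u$. For $k\le j<T$, this gives
\[
R_j>u-X_k-\dots-X_j\ge M_j .
\]
Hence $k\in W$. Conversely, let $k\in W$ and $R_{k-1}>u$. Then $u-X_k-\dots-X_L<0=M_L$. So $k\le T\le L$, and $T\in W$.

(c) $Y$ equals one of finitely many nonempty sums of the $X_k$, and none of these has atoms. For each value of $L$, there is positive probability that $X_{p+1}$ lies in a prescribed open subinterval of $(0,\infty)$ while all other $X_k$ are as small as we wish. Since $p+1\in W$, the total $Y$ is then close to $X_{p+1}$.

(b) For $k>p$, we have $\Pr(k\in W)=\Pr(L\ge k)=a_k/a$. Let $k\le p$, and assume the claim for all later periods. The event $\{T_{k+1}(u)=j\}$ lies in $\F_j$, so it is independent of $\{j\in W\}$. Summing over $j$ and using (a),
\begin{align}
\E\big[a_{T_{k+1}(u)}\big]&=a\Pr(T_{k+1}(u)\in W)\nonumber\\
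&=a\Pr(k+1\in W,\ R_k>u).\label{eq:MR}
\end{align}
This function of $u$ is continuous and tends to $0$. It equals $a_{k+1}>a_k$ on $[0,M_{k+1}]$. Beyond $M_{k+1}$ it decreases strictly, by the event used in (c), because $X_{p+1}>M_{k+1}$ forces $k+1\in W$. So it equals $a_k$ at exactly one point $M_k$, and $M_k>M_{k+1}$. At that point, \eqref{eq:MR} reads $a_k=a\Pr(k\in W)$.\hfill$\blacksquare$

\subsection{Reduction to Two Tiers}
\emph{Proof of Lemma \ref{lem:price}.} We claim that, for every $k\in W$,
\begin{equation}\label{eq:invariant}
R_{k-1}>u_{k-1}\iff Y>C .
\end{equation}
First, $\min(Y,C)\le u_{s-1}\le C$. This is clear if $s=1$, and otherwise follows from $Y\le M_{s-1}$ and \eqref{eq:policy}. It proves \eqref{eq:invariant} for $k=s$, and shows that $Y>C$ implies $u_{s-1}=C$. Next, for $s\le k<L$ we have $R_k>M_k$, so \eqref{eq:policy} gives
\[
R_k>u_k\iff R_k>u_{k-1}-X_k\iff R_{k-1}>u_{k-1}.
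\]
This proves the claim. Taking $k=L$, we see that $Y>C$ implies $X_L>u_{L-1}$, and hence $u_L=0$.

Let $T=T_k(u_{k-1})$. For $j\ge k$, the event $\{j\in W\}$ has probability $a_j/a$ and is independent of $\F_j$, which contains $\F_k$ and $\{T=j\}$. Therefore $P_k=a\Pr(T\in W\mid\F_k)$. Lemma \ref{lem:window}(a) and \eqref{eq:invariant} turn this into \eqref{eq:key}.\hfill$\blacksquare$

\emph{Proof of Proposition \ref{prop:reduce}.} Each $D_k^i$ is $\F_k$-measurable, so \eqref{eq:key} gives
\begin{align}
\E\sum\nolimits_kP_kD_k^i&=a\,\E\Big[\one{Y>C}\sum\nolimits_{k\in W}D_k^i\Big]\nonumber\\
&=a\,\E\big[\one{Y>C}(Y^i+v_L-v_{s-1})\big]\nonumber\\
&\ge a\,\E\big[\one{Y>C}(Y^i-C_i)\big].\label{eq:telescope}
\end{align}
By the last sentence of Lemma \ref{lem:price}, equality holds for $v_k=(C_i/C)u_k$, or for $v_k=0$ if $C=0$. These best responses add up to $u_k$. Whenever the collective buys from the grid in period $k$, we have $T_k(u_{k-1})=k$ and so $\pi_k^a=\pi_k$. In other periods the firms' trades sum to zero. The budget is therefore balanced.\hfill$\blacksquare$

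\subsection{Proof of Theorem \ref{thm:main}}
Let $\Delta_i(t)$ be the change in $\I_i/a$ when firm $i$ alone moves to $C_i+t\ge0$. Put $J_t=\one{Y>C}-\one{Y>C+t}$. It has the sign of $t$ when $Y$ lies between $C$ and $C+t$, and is zero elsewhere. By \eqref{eq:cost} and \eqref{eq:Q},
\begin{equation}\label{eq:dev}
\Delta_i(t)=t\big(F(C+t)-F(Q)\big)+\E[(C_i-Y^i)J_t].
\end{equation}
When $C=Q$, the first term is $t\,\E J_t$, and so
\begin{align}
\Delta_i(t)&=\E[(C_i+t-Y^i)J_t]\nonumber\\
&=\E[(C_i+t-g_i(Y))J_t].\label{eq:devQ}
\end{align}

(a) If $C<Q$, take $0<t<Q-C$. The first term of \eqref{eq:dev} is negative, and the second terms sum over $i$ to $\E[(C-Y)J_t]\le0$. So some firm gains.

If $C>Q$, take $t<0$ with $|t|$ below $C-Q$ and below every positive $C_i$. The first term is again negative. Where $J_t=-1$, we have $\sum_{i:C_i>0}(C_i-Y^i)\ge C-Y\ge0$. So the second terms of the firms with $C_i>0$ have a nonpositive sum, and one of these firms gains. Thus $C=Q$ at every N.E.

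With $C=Q$, \eqref{eq:cost} becomes $\I_i=a\,\E[Y^i\one{Y>Q}]$. Suppose a set $S$ of firms operates alone with capacity $K$, making $\F_k$-measurable grid purchases $D_k\ge0$. By \eqref{eq:key}, the equilibrium prices satisfy $P_k\le a\Pr(k\in W)=a_k$. Apply the computation \eqref{eq:telescope} to the pooled demand and stock of $S$. With $Y^S=\sum_{i\in S}Y^i$, the cost of $S$ is
\begin{align*}
\pi_sK+\E\sum\nolimits_ka_kD_k
&\ge\pi_sK+a\,\E[(Y^S-K)\one{Y>Q}]\\
&=\sum\nolimits_{i\in S}\I_i .
\end{align*}
This is coalitional stability. Taking $S$ to be all firms gives social optimality, since budget balance makes $\sum_i\I_i$ the actual total cost.

(b) By (a), an N.E. has $C=Q$. If $C_i<g_i(Q)$, then \eqref{eq:devQ} is negative for small $t>0$, by continuity and Lemma \ref{lem:window}(c). So $C_i\ge g_i(Q)$ for all $i$. Both sides sum to $Q$, which forces equality.

(c) The $g_i$ are nondecreasing and add up to the identity, so each is 1-Lipschitz. Where $J_t\ne0$, we thus have $|g_i(Y)-g_i(Q)|\le|t|$. Hence $(g_i(Q)+t-g_i(Y))J_t\ge0$, and \eqref{eq:devQ} shows that no deviation from $(C_i^*)_i$ pays. Uniqueness follows from (b).\hfill$\blacksquare$

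\subsection{Proof of Corollary \ref{cor:forward}}
(a) Here $g_i=G_1^i$, so Theorem \ref{thm:main}(c) applies.

(b) We have $\sum_ib_j^i=Q-Q=0$, so the total demands and the price rule are unchanged. Apart from a constant payment, the contracts lower the cost of firm $i$ by
\[
\sum\nolimits_jb_j^i\,\E P_{p+j}=a\,\E\big[(G_{L-p}^i(Q)-C_i^*)\one{Y>C}\big],
\]
where we used \eqref{eq:key}. This replaces $Y^i$ in \eqref{eq:cost} by $Y^i-G_{L-p}^i(Q)+C_i^*$. At the profile $(C_i^*)_i$, use the first line of \eqref{eq:devQ} and condition on $(Y,L)$:
\[
\Delta_i(t)=\E\big[(G_{L-p}^i(Q)+t-G_{L-p}^i(Y))J_t\big].
\]
Each $G_j^i$ is 1-Lipschitz, so this is nonnegative as before. The total capacity is $Q$ and the contracts are transfers between firms. The cost bound in the proof of Theorem \ref{thm:main}(a) therefore gives social optimality.\hfill$\blacksquare$

\subsection{Nonexistence of N.E.}
Consider two firms. Suppose that near $Q$ the function $g_1$ is smooth and $Y$ has a continuous positive density $f_Y$. By Theorem \ref{thm:main}(b), the only candidate is $C_i=g_i(Q)$. There, \eqref{eq:devQ} gives
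\begin{align*}
\Delta_1(t)&=\int_0^t\big(t+g_1(Q)-g_1(Q+x)\big)f_Y(Q+x)\,dx\\
&=f_Y(Q)\big(1-\tfrac12g_1'(Q)\big)t^2+o(t^2).
\end{align*}
So there is no N.E. if $g_1'(Q)>2$.

\emph{Proof of Theorem \ref{thm:counter}.} The totals have density $f(x)=ce^{-(x-5)^2/2}$ on $[0,\infty)$, with $c<\sqrt{2/\pi}$. We have $Y=X_1$ with probability $24/39$, and $Y=X_1+X_2$ otherwise. Hence $\rho_1=1/(1+h)$, where completing the square gives
\[
h(r)=\frac{15\,(f*f)(r)}{24\,f(r)}=\frac{5c}8\,e^{(r^2-50)/4}\int_{-r/2}^{r/2}e^{-y^2}dy .
\]
The function $h$ increases from $0$ to $\infty$, and $h'(r)\ge rh(r)/2$. Let $h(r_0)=1$ and set $\pi_s=39\Pr(Y>r_0)$, so that $Q=r_0$. The integral is below $\sqrt\pi$, and $5c\sqrt\pi/8<5\sqrt2/8<1$. Therefore $Q^2>50$. By \eqref{eq:mix} and \eqref{eq:linear},
\[
g_1(r)=\frac r2-\frac{3r}{10\,(1+h(r))}.
\]
It follows that
\[
g_1'(Q)=\frac7{20}+\frac{3Qh'(Q)}{40}\ge\frac7{20}+\frac{3Q^2}{80}>\frac{89}{40}>2,
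\]
and no N.E. exists.\hfill$\blacksquare$

\emph{Proof of Proposition \ref{prop:range}.} Let $X_1,X_2$ be independent unit exponentials. This fixes $M_1$ and $Q$. Since $a\Pr(Y>M_1)=a_1<\pi_s$, we have $Q<M_1$. The firms split $X_1$ equally. Given $X_2=r$, firm 1 takes $4r/5$ with probability $\theta(r)$ and $r/5$ otherwise, independently of $X_1$. Firm 2 takes the rest. Here $\theta$ is smooth, has values in $(0,1)$, and equals $1/2$ on $[M_1,\infty)$.

For $r>M_1$, the event \eqref{eq:event} forces $X_2>M_1$, so $G_1^i(r)=r/2$. For $r<M_1$, the window is $\{2\}$, so $f_Y(r)=e^{-r}$ and $g_1(r)=r(1+3\theta(r))/5$. Choosing $\theta$ with $\theta'(Q)>3/Q$ makes $g_1'(Q)>2$.\hfill$\blacksquare$

\end{document}
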